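# Deciding State Safety in Fully Observable Non-deterministic Problems with an Imperfect Action Order: Technical Report

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing a learned policy under non-determinism requires deciding whether a state is safe, that is, whether some policy avoids failure from it. Schmalz and Jain's algorithm iPI does so in time $O(bmn)$, for $n$ states, $m$ state-action pairs and at most $b$ outcomes per action. In its best case, where the action order already spells out a safe policy, it visits only that policy. Known local fixed-point algorithms lower the worst case to $O(bm)$. We show that this best case is fragile, and replace it with a guarantee for every input. Suppose states have at most $d$ actions, and some safe policy with $K$ states departs from the order at most $r$ times on each of its simple paths. Then our deterministic algorithm pPI stops in time $O(bK(dK)^r)$, however large the task is and without knowing $K$ or $r$. It retains the best case of iPI and the $O(bm)$ worst case, and has corresponding bounds for unsafe states. When transitions are available only through successor queries, a sharper form of our bound is optimal up to a factor $O((r+1)^3)$ for all $K>(2r+3)(b-1)$, even among randomised algorithms.

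## 1 Introduction

A learned action policy may run into failures that better choices would have avoided. Jain et al. (2025) locate such choices in fully observable non-deterministic (FOND) planning by asking which states of a failing run are **safe**, meaning that some policy avoids failure from them. Schmalz and Jain (2026) (henceforth SJ) study the cost of this question. They show that the original algorithm, TarjanSafe, can take exponential time. Their main result is that policy iteration (iPI) has a worst case of $O(bmn)$ and a best case of $\Theta(|\pi_{\text{min-safe}}|)$, the size of a smallest safe policy.

The factor $n$ can be removed by known means. The local algorithm of Liu and Smolka (1998), adapted to games by Cassez et al. (2005), searches forwards from the initial state in time $O(bm)$. Later work prunes this search further (Dalsgaard et al. 2018; Bacci et al. 2026). But $m$ is typically exponential in the task description, so the bound that explains success in practice is the best case. That bound needs an action order that is right everywhere on a safe policy.

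In this paper, we determine the cost of an order that is only *nearly* right. We first give tasks with a small safe policy close to the order, on which iPI and its linear-time relatives take time exponential in the policy's size. We then introduce **probing policy iteration** (pPI). Take any other order under which iPI would be confined to a region of $K$ state-action pairs, and which differs from the given order in at most $r$ states on each simple path of that region. Then pPI takes time

$$O\big(b\cdot\min\{m,\;K(dK)^r\}\big).$$

The case $r=0$ contains both of SJ's bounds. The cases $r\ge1$ are the new part. The total number of differences is unrestricted, the region may contain cycles, and pPI is told neither $K$ nor $r$.

Counting departures from a heuristic is the idea of limited discrepancy search (Harvey and Ginsberg 1995). Larrosa, Rollon, and Dechter (2016) count them per branch in AND/OR search *trees*. Unfolding a cyclic policy into a tree can enlarge it exponentially, so we cannot use their approach directly. Orseau et al. (2018) bound search effort by the length of a solution and the quality of a guiding policy, for deterministic problems. The safety radius of Jain et al. also limits departures from a policy, but it changes the question being decided, whereas our $r$ only enters the runtime. We borrow dependency lists from Liu and Smolka, time sharing from Levin (1973), and size budgets from local graph algorithms, e.g., Chechik et al. (2017). We know of no earlier bound of the above form for cyclic non-deterministic tasks.

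We contribute an exponential lower bound for the existing algorithms, the algorithm pPI with its analysis for safe and unsafe states, and nearly matching lower bounds for all algorithms that use successor queries.

## 2 Background

We use SJ's state-avoiding tasks $\Theta=\langle S,A,\mathcal T,s_I,S_f\rangle$:

- $S$ is a finite state set, with **fail states** $S_f$ and initial state $s_I\notin S_f$;
- $A(s)\ne\emptyset$ contains the actions applicable in $s$;
- $\mathcal T(s,a)\neq\emptyset$ lists the possible outcomes of the **pair** $(s,a)$.

A policy $\pi$ is safe from $s$ if it is defined on every state it can reach from $s$, and none of these is a fail state. Its size $|\pi|$ is the number of states it reaches from $s_I$. An action is safe in $s$ if all its outcomes are safe. We need two standard facts.

- **(F1)** A non-fail state is safe iff it has a safe action.
- **(F2)** If each state of a set $C\subseteq S\setminus S_f$ has an action whose outcomes all lie in $C$, then these actions form a policy that is safe from every state of $C$.

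Let $n=|S|$ and let $m$ count the pairs. Let $b\ge1$ bound the number of outcomes per pair, and $d\ge2$ the number of actions per state.

**Access model.** Like iPI, an algorithm receives an **action order** $\mathbb A$, where $\mathbb A(s)$ lists $A(s)$. In unit time it can test whether $s\in S_f$, or obtain the length or one entry of a list $\mathbb A(s)$ or $\mathcal T(s,a)$. Obtaining one outcome is a **read**. Reading all outcomes of a pair **expands** it. Tables are initialised lazily and accessed in unit time, as SJ's best-case bounds also require.

We now describe how much work an order leaves to iPI.

**Definition 1.** Let $\mathbb B$ be an action order. A pair $(s,a)$ with $s\notin S_f$ is **$\mathbb B$-relevant** if all actions before $a$ in $\mathbb B(s)$ are unsafe. A **$\mathbb B$-path** is a path $s_0,a_0,\dots,s_t$ of non-fail states that starts in $s_I$ and uses only $\mathbb B$-relevant pairs. The **region** $R(\mathbb B)$ consists of the $\mathbb B$-relevant pairs $(s,a)$ such that some $\mathbb B$-path ends in $s$.

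When given $\mathbb B$, iPI expands only pairs of $R(\mathbb B)$, because it moves past an action only after proving it unsafe. The region is defined whether or not $s_I$ is safe.

**Definition 2.** A path $s_0,a_0,\dots,s_t$ is **direct** if $s_j\ne s_0$ for $j\ge1$, and $s_j\notin\mathcal T(s_i,a_i)$ whenever $j\ge i+2$. The **distance** $\delta(\mathbb B)$ is the largest number of states with $\mathbb B(s)\ne\mathbb A(s)$ on one direct $\mathbb B$-path.

Direct paths repeat no state. So $\delta(\mathbb B)\le|R(\mathbb B)|$, and taking the maximum over all simple paths could only increase the distance.

For a policy $\pi$ that is safe from $s_I$, let $\mathbb A^\pi$ be obtained by moving $\pi(s)$ to the front of $\mathbb A(s)$ in every state that $\pi$ reaches. Then $|R(\mathbb A^\pi)|=|\pi|$. We call $\delta(\mathbb A^\pi)$ the distance of $\pi$. Other orders can give better bounds, since a wrong first choice that is cheap to rule out can be left in place and adds nothing to the distance.

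Finally, let $N_d(k,r)$ count the non-empty words of length at most $k$ over $\{1,\dots,d\}$ with at most $r$ letters other than $1$:

$$N_d(k,r)=\sum_{t=1}^{k}\sum_{j=0}^{r}\binom tj(d-1)^j .$$

We have $N_d(k,0)=k$. For $r\geq 1$, splitting a word at its first letter other than $1$, if it has one, gives

$$N_d(k,r)=\sum_{i=1}^{k}\Big[1+(d-1)\big(1+N_d(k-i,r-1)\big)\Big].\tag{1}$$

## 3 Algorithms

We begin with the weakness of the existing algorithms. Next come two searches that take a size and a distance as parameters. The last subsection removes the parameters and proves the main result, Theorem 8. Table 1 gives an overview.

| | Best case | Worst case | Safe policy of size $K$, distance $r$ |
|---|---|---|---|
| TarjanSafe | $\Theta(\lvert\pi_{\text{min-safe}}\rvert)$ | exponential | $2^{\Omega(K)}$ already for $r=1$ |
| iPI | $\Theta(\lvert\pi_{\text{min-safe}}\rvert)$ | $O(bmn)$ | $2^{\Omega(K)}$ already for $r=1$ |
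| Liu–Smolka, following $\mathbb A$ | $\Theta(\lvert\pi_{\text{min-safe}}\rvert)$ | $O(bm)$ | $2^{\Omega(K)}$ already for $r=1$ |
| pPI | $\Theta(\lvert\pi_{\text{min-safe}}\rvert)$ | $O(bm)$ | $O(bK(dK)^r)$ |

*Table 1: Runtimes. The last column is the worst case over all tasks that have such a policy.*

### 3.1 iPI and Its Relatives

Call an algorithm **order-bound** if it expands $(s,a)$ only after proving all earlier actions of $\mathbb A(s)$ unsafe. The first three algorithms of Table 1 are order-bound.

**Theorem 1.** *For each $t\ge3$ there is a task with $b=d=2$ and a safe policy of size $2t$ and distance $1$, on which every order-bound algorithm expands $\Omega(2^t)$ pairs. So does breadth-first search.*

*Proof.* Take states $s_1,\dots,s_t$ and $u_1,\dots,u_t$, with $s_I=s_1=s_{t+1}$. The only action of $s_i$ has the outcomes $u_i$ and $s_{i+1}$. The first action of each $u_i$ enters a common trap, which is a complete binary tree of depth $t$ with deterministic actions and fail states as leaves. The second action of $u_i$ leads to $s_{i+1}$.

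Choosing the second action in every $u_i$ gives a safe policy of size $2t$. None of its direct paths continues past a state $u_i$, because $s_{i+1}$ was already an outcome at $s_i$. Its distance is therefore $1$.

A correct algorithm must expand the second action of every $u_i$, since that action might otherwise lead to failure. An order-bound algorithm first has to prove the trap unsafe. This requires expanding all its pairs, as an unexpanded one might be a self-loop. Breadth-first search expands all trap states of depth at most $t-3$ before it expands $u_t$. ∎

The safe policy here departs from $\mathbb A$ in $t$ states of a single simple path. So it has $t$ discrepancies, whether they are counted in total or per branch of the unfolded tree. Nevertheless, pPI will need only $O(t^2)$ time.

### 3.2 Probing

The search Probe (Algorithm 1) tries the *alternatives* in a state before the preferred action. Each alternative gets a sub-search with a limited budget. The sub-search regards the states of the enclosing searches as safe until they are proved otherwise, and it is resumed rather than restarted when that happens. While an alternative holds up, the preferred action is left unexpanded.

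We call these searches **probes**. They form a tree, and each has a level and a budget. A probe is open until it is **closed**, and closing it also closes its descendants. A **node** $v=(P,s)$ records that probe $P$ is responsible for state $s$. A probe **sees** $s$ if it or one of its ancestors has a node for $s$.

If $\mathbb A(s)=a_1,\dots,a_h$, the node $(P,s)$ has the following **options**, numbered from $1$ in this order:

1. the **trials** $a_2,\dots,a_h$, present only if $P$ has positive level;
2. the **regular** options $a_1,\dots,a_h$.

The counter `opt[v]`, initially $0$, points to the current option. An **item** $(v,i)$ in the list `work` asks $v$ to move on from option $i$.

```
Algorithm 1: Probing

 1 Function Probe(k, r)
 2   V(s) ← [s ∈ S_f] and watch[s] ← ∅ for all s
 3   P0 ← root probe with level r and budget k
 4   create the node v0 = (P0, s_I);  work ← {(v0, 0)}
 5   while work is not empty
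 6     remove any item (v, i) from work
 7     if v's probe is open and opt[v] = i then Advance(v)
 8     if V(s_I) = 1 then return unsafe
 9     if P0 is closed then return unknown
10   return safe

11 Function Advance(v), where v = (P, s)
12   if option opt[v] is a trial then close the probe it created
13   opt[v] ← opt[v] + 1
14   if v has no option opt[v] then
15     V(s) ← 1;  move all items of watch[s] to work;  return
16   a ← the action of option opt[v]
17   if opt[v] = 1, or the option is regular and a ≠ a_1, then
18     if budget[P] = 0 then
19       close P;  add origin[P] to work (unless P = P0);  return
20     budget[P] ← budget[P] − 1
21   if the option is regular then Q ← P
22   else Q ← new child of P with level[Q] = level[P] − 1,
              budget[Q] = budget[P], origin[Q] = (v, opt[v])
23   for s' ∈ T(s, a)
24     if V(s') = 1 then add (v, opt[v]) to work
25     else
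26       add (v, opt[v]) to watch[s']
27       if Q does not see s' then
28         create the node u = (Q, s');  add (u, 0) to work
```

We say that $v$ **pays** in line 20 and that $P$ **runs out** in line 19. A child receives a *copy* of its parent's remaining budget, so a useless trial takes nothing from the parent.

**Lemma 2.** *If $V(s)=1$, then $s$ is unsafe. A node moves on from a regular option only if its action is unsafe.*

*Proof.* We use induction over the execution. The item of a regular option enters `work` only in line 15 or 24. In both cases an outcome of its action has value $1$, so the action is unsafe. A node reaches line 15 only after moving on from all regular options, so its state is unsafe by (F1). ∎

**Theorem 3.** *If Probe returns safe or unsafe, the answer is correct. In the first case, current options of its nodes give a safe policy.*

*Proof.* Lemma 2 covers the answer unsafe. Suppose the answer is safe. Let $C$ contain the states with $V(s)=0$ that have a node in an open probe. Then $s_I\in C$ and $C\cap S_f=\emptyset$.

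Take $s\in C$, a node $v=(P,s)$ with $P$ open, and $i=\texttt{opt}[v]$. The item $(v,0)$ was processed, so $i\ge1$. Since $V(s)=0$ and $P$ is open, the last call Advance$(v)$ returned in neither line 15 nor line 19. It therefore expanded a pair $(s,a)$, using some probe $Q$.

The item $(v,i)$ never entered `work`, as processing it would have advanced $v$. By lines 15, 24 and 26, all outcomes of $(s,a)$ thus have value $0$.

Moreover, $Q$ is open. If $Q\neq P$, it could only have been closed by $v$ advancing, by $P$ being closed, or by running out, and running out adds $(v,i)$ to `work`. The ancestors of $Q$ are open as well, and $Q$ sees every outcome. Hence $\mathcal T(s,a)\subseteq C$, and (F2) applies. ∎

**Theorem 4.** *For $k\geq1$, Probe$(k,r)$ makes at most $N_d(k,r)$ expansions. Its runtime is $O(r+1)$ times its number of reads, and hence $O((r+1)\,b\,N_d(k,r))$.*

*Proof.* Consider a probe with level $\ell$ and initial budget $\beta$. We show by induction on $\ell$ that its nodes and those of its descendants make at most $N_d(\beta,\ell)$ expansions.

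A node's first payment covers its trials and its regular option $a_1$. Each later payment covers one regular option. For $\ell=0$ this gives at most $\beta$ expansions. For $\ell\ge1$, the probe's $i$-th payment covers at most one regular expansion and $d-1$ trials. Each of these trials makes one expansion and creates a child of level $\ell-1$ with budget at most $\beta-i$. The claim follows from (1).

An expansion creates at most one probe. A read creates at most one node and two items, and the test in line 27 takes at most $r+1$ table lookups. Each probe is closed at most once and adds its origin to `work` at most once. Each item is moved at most once and removed at most once, and each call of Advance consumes an item. This accounts for all the work. ∎

The central step is to show that a budget of $|R(\mathbb B)|$ suffices.

**Theorem 5.** *If some order $\mathbb B$ has $|R(\mathbb B)|\le k$ and $\delta(\mathbb B)\le r$, then Probe$(k,r)$ does not return unknown.*

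*Proof.* For a safe state $s$, let $\varphi(s)$ be the first safe action of $\mathbb B(s)$. The pair $(s,\varphi(s))$ is $\mathbb B$-relevant. Call $s$ **corrected** if it is safe, $\mathbb B(s)\ne\mathbb A(s)$, and $\varphi(s)$ is not first in $\mathbb A(s)$. We start with an observation.

$(*)$ *If $s$ is not corrected, every regular option reached by a node for $s$ is $\mathbb B$-relevant.*

If $s$ is unsafe, all its pairs are relevant. If $\mathbb B(s)=\mathbb A(s)$, the observation follows from Lemma 2. Otherwise $\varphi(s)$ is the first regular option, and by Lemma 2 the node never moves past it.

Call the root probe **faithful**. Also call a child of a faithful probe faithful if it was created by the trial $\varphi(s)$ at a corrected state $s$. We show that neither of the following events occurs:

- (E1) a node of a faithful probe, for a corrected state, reaches a regular option in line 13;
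- (E2) a faithful probe runs out.

Excluding (E2) proves the theorem, since the root is closed only by running out.

*Histories.* The history of $v_0$ is the path consisting of $s_I$. If a node for $s'$ is created while $v$ expands action $a$, its history is that of $v$ followed by $a,s'$. At each step of a history, the probe stays the same (a regular option) or changes to a child (the trial that created this child).

Every history $s_0,a_0,\dots,s_t$ is direct. Indeed, every probe sees $s_I$, so $s_I$ gets no second node. After the expansion of $(s_i,a_i)$, each of its outcomes has value $1$ or is seen by the probe that holds the node for $s_{i+1}$. The nodes for $s_{i+2},\dots,s_t$ are created in later calls, in that probe or its descendants. By lines 24 and 27, their states are not among those outcomes.

Now suppose that one of the two events occurs, and consider the first occurrence. Up to that moment the following holds.

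$(**)$ *The history of a node in a faithful probe of level $\ell$ is a direct $\mathbb B$-path with exactly $r-\ell$ corrected states before its last state.*

To see this, note that all probes along the history are faithful. Its regular steps start in states that are not corrected, as (E1) has not occurred, and they are relevant by $(*)$. Its other $r-\ell$ steps are trials $\varphi(s)$ at corrected states.

*The first event is not (E1).* Let $v=(P,s)$ be the node and let $\ell$ be the level of $P$. Including $s$, the history has $r-\ell+1$ corrected states. This number is at most $\delta(\mathbb B)\le r$, so $\ell\ge1$. Hence $\varphi(s)$ is one of the trials of $v$, and $v$ has moved past it. This requires that an outcome of $\varphi(s)$ has value $1$, or that the trial's probe ran out. The former contradicts Lemma 2. The latter is an earlier event (E2).

*The first event is not (E2).* Let $P_j$ be the probe that runs out, and let $P_0,\dots,P_{j-1}$ be its ancestors in order. Collect all payments made in $P_j$, and for each $i<j$ those made in $P_i$ before $P_{i+1}$ was created. Budgets are inherited, so there are exactly $k$ of them. Adding the payment just refused gives $k+1$ requests.

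Different nodes making these requests have different states. Within one probe this follows from line 27. Also, a node that paid in $P_i$ before $P_{i+1}$ was created has its state seen by $P_{i+1},\dots,P_j$ throughout their existence, so none of them has a node for that state.

Consider one such node, with state $s$ and $t$ requests. By $(**)$, all relevant pairs at $s$ belong to $R(\mathbb B)$. There are at least $t$ of them. For $t=1$, take the first action of $\mathbb B(s)$. For $t\ge2$, the node has reached the regular options $a_1,\dots,a_t$. As (E1) has not occurred, $s$ is not corrected, and $(*)$ applies.

Summing over the nodes gives $k+1\le|R(\mathbb B)|$, a contradiction. ∎

With level $0$ and no budget limit, Probe is essentially the algorithm of Liu and Smolka. We record their bound in our notation.

**Corollary 6.** *Probe$(\infty,0)$ decides safety in time linear in the total number of outcomes of the pairs in $R(\mathbb A)$.*

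*Proof.* There is one probe, and it never runs out. Each state has at most one node, so each pair is expanded at most once. By Lemma 2 all histories are $\mathbb A$-paths and all expanded pairs lie in $R(\mathbb A)$. Theorem 3 and the accounting in Theorem 4 finish the proof. ∎

### 3.3 Searching for Refutations

Theorem 5 covers unsafe states too. However, a region includes every outcome of an unsafe action, although one unsafe outcome is enough to rule the action out. We now give a bound in terms of this smaller certificate. Whenever we discuss refutations, we take $b\ge2$.

**Definition 3.** A **refutation** $\rho$ consists of a set $X\subseteq S\setminus S_f$ containing $s_I$, and an outcome $\rho(s,a)\in\mathcal T(s,a)\cap(X\cup S_f)$ for every $s\in X$ and $a\in A(s)$. The edges $s\to\rho(s,a)$ must form no cycle. Its **size** is $\sum_{s\in X}|A(s)|$. Its **distance** is the largest number of edges, on one of its paths from $s_I$, for which $\rho(s,a)$ is not the first entry of $\mathcal T(s,a)$.

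An unsafe initial state always has a refutation: propagate unsafety backwards from $S_f$, and choose for each pair an outcome that was marked before its state.

Algorithm 2 treats outcomes as Probe treats actions. The table $V$ is global and is set to $[s\in S_f]$ before the outermost call. Each call of Refute has its own budget and level, which its calls of Visit share.

```
Algorithm 2: Refutation search

 1 Function Refute(s, k, ℓ)
 2   budget ← k
 3   return Visit(s)

 4 Function Visit(s)
 5   if V(s) = 1 then return true
 6   for a ∈ A(s)
 7     if budget = 0 then return false
 8     budget ← budget − 1
 9     if ℓ > 0 and Refute(s', budget, ℓ − 1) is true for some
         non-first s' ∈ T(s, a) then continue with the next action
10     if not Visit(first entry of T(s, a)) then return false
11   V(s) ← 1;  return true
```

**Theorem 7.** *For $k\geq1$, Refute$(s_I,k,r)$ makes at most $N_b(k,r)$ reads and takes time $O(N_b(k,r))$. It returns true only if $s_I$ is unsafe. It does return true if there is a refutation of size at most $k$ and distance at most $r$.*

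*Proof.* By induction and (F1), Visit returns true only on unsafe states.

The $i$-th payment from a budget $k$ covers one read in line 10. At positive level it also covers at most $b-1$ reads in line 9, each followed by a search with budget $k-i$. So (1), with $b$ in place of $d$, bounds the reads. The time is proportional to their number.

Let $\rho$ be a refutation as stated. Call an invocation of Visit faithful if the chain of calls leading to it follows edges of $\rho$ from $s_I$. Its level is $r$ minus the number of non-first edges in that chain. Suppose some faithful invocation returns false, and consider the first to do so.

Until then, a faithful invocation reaches line 10 only when $\rho(s,a)$ is the first outcome. Otherwise its level is positive, and line 9 succeeds at the latest with $s'=\rho(s,a)$. Thus every call that a faithful invocation makes in line 10 is faithful. Consequently the failure happens in line 7. Also, the $k$ payments that exhausted the budget, including the inherited ones, were all made by faithful invocations.

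No two faithful invocations so far have passed line 5 with the same state. While the earlier one is active, acyclicity prevents this, and afterwards the state has value $1$. The $k$ payments and the refused one therefore belong to $k+1$ different pairs of $\rho$, a contradiction. ∎

### 3.4 Probing Policy Iteration (pPI)

It remains to remove the parameters. For each $r\ge0$, define the budgets

$$k_1=1,\qquad k_{i+1}=k_i+\left\lceil\frac{k_i+1}{2r+2}\right\rceil .$$

The algorithm pPI has two threads for each $r$.

- The first runs Probe$(k_i,r)$ for $i=1,2,\dots$ until the answer is safe or unsafe. For $r=0$ it simply runs Probe$(\infty,0)$.
- The second runs Refute$(s_I,k_i,r)$ for $i=1,2,\dots$, and answers unsafe when a call returns true.

In phase $p=0,1,2,\dots$, each thread with $(r+1)^2\le2^p$ is run from its start for $\lfloor2^p/(r+1)^2\rfloor$ steps. The first answer is returned.

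**Theorem 8.** *In the access model of Section 2, pPI deterministically decides whether $s_I$ is safe, and returns a safe policy if it is. Its runtime satisfies all the following bounds, with absolute constants.*

1. *It is linear in the number of outcomes of the pairs in $R(\mathbb A)$. In particular, the best case is $\Theta(|\pi_{\text{min-safe}}|)$ (if a safe policy exists), and the worst case is $O(bm)$.*
2. *For every order $\mathbb B$, with $K=|R(\mathbb B)|$ and $r=\delta(\mathbb B)$, it is*
$$O\big((r+1)^3\,b\,N_d(K,r)\big)\subseteq O\big(bK(dK)^r\big).$$
*In particular, this holds whenever there is a safe policy of size $K$ and distance $r$.*
3. *For every refutation of size $K$ and distance $r$, taking $b\geq2$, it is*
$$O\big((r+1)^2N_b(K,r)\big)\subseteq O\big(K(bK)^r\big).$$

*Proof.* All answers are correct by Theorems 3 and 7. Phase $p$ costs $O(2^p)$, because $\sum_r(r+1)^{-2}$ converges. So if a thread with index $r$ answers within $T$ steps, then pPI takes time $O((r+1)^2T)$.

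Part 1 now follows from Corollary 6. In SJ's best case, $\mathbb A$ puts the actions of $\pi_{\text{min-safe}}$ first, and the policy graph is a tree with self-loops at its leaves. The region then has at most $2|\pi_{\text{min-safe}}|$ outcomes.

For part 2, first let $r=0$. Every state on a $\mathbb B$-path is reached by a shortest such path, which is direct. So the two orders agree on all these states, $R(\mathbb B)=R(\mathbb A)$, and part 1 applies.

Now let $r\ge1$, and let $k^*$ be the first budget that is at least $K$. By Theorem 5, the first thread for $r$ answers at the latest with budget $k^*$. We have

$$k^*\le K-1+\left\lceil\frac K{2r+2}\right\rceil\le K+\frac K{2r+2}.$$

Lemma 11(a) and (b) in Appendix A give

$$\sum_{k_i\le k^*}N_d(k_i,r)\le4N_d(k^*,r)\le24N_d(K,r).$$

By Theorem 4 the thread takes $O((r+1)\,b\,N_d(K,r))$ steps, which proves the first bound. The simplified bound follows from Lemma 11(c), as $r\le K$.

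Part 3 follows by the same calculation for every $r\geq0$, using Theorem 7 and the second thread. ∎

## 4 Lower Bounds

We now show that the functions $N_d$ and $N_b$ are inherent in the problem. An algorithm **handles** a class of tasks if it answers correctly on that class and never answers wrongly elsewhere, where it may say unknown. A randomised algorithm must meet this requirement with probability at least $2/3$ on each task. Every correct decision algorithm handles every class.

**Lemma 9.** *Let $\Theta_0$ be a task with $N$ distinct outcome entries $e_w$. Suppose that changing only $e_w$ gives a task $\Theta_w$ with the opposite answer. Consider an algorithm that handles the class of all $\Theta_w$.*

1. *If it is deterministic, it reads all $N$ entries on some $\Theta_w$.*
2. *If it is randomised and makes at most $q$ expected reads on every $\Theta_w$, then its first $6q$ reads on $\Theta_0$ include at least $N/6$ of the entries $e_w$ in expectation. In particular, $q\ge N/36$.*

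*Proof.* With the same random choices, the runs on $\Theta_0$ and $\Theta_w$ coincide until $e_w$ is read. They must end differently if both meet the requirement.

A deterministic algorithm therefore reads every $e_w$ on $\Theta_0$. For part 1, take the entry whose first read comes last.

For a randomised algorithm, both runs meet the requirement with probability at least $1/3$. By Markov's inequality, the run on $\Theta_w$ exceeds $6q$ reads with probability at most $1/6$. So with probability at least $1/6$, the entry $e_w$ is among the first $6q$ reads on $\Theta_0$. Summing over $w$ gives part 2. ∎

**Theorem 10.** *Fix $d\ge2$, $b\ge1$, $K\ge1$ and $r\ge0$. Let $\mathcal C$ be the class of tasks within the bounds $d$ and $b$ that have a safe policy of size at most $K$ and distance at most $r$. The following hold in the access model of Section 2, even if the algorithm knows these parameters.*

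1. *A deterministic algorithm that handles $\mathcal C$ expands at least $N_d(K,r)$ pairs on some task in $\mathcal C$.*
2. *If $K>(2r+3)(b-1)$, a randomised algorithm that handles $\mathcal C$ makes $\Omega(b\,N_d(K,r))$ expected reads on some task in $\mathcal C$.*
3. *For $b\ge2$, handling the tasks with a refutation of size at most $K$ and distance at most $r$ requires $N_b(K,r)$ reads on some such task deterministically, and $\Omega(N_b(K,r))$ expected reads with randomisation.*

*Proof.* For $k\ge1$, build $\Theta_0$ as follows. Its states are the words of length at most $k$ over $\{1,\dots,d\}$, together with $b-1$ non-fail sinks. The empty word is initial, and the words of length $k$ are the fail states. Sinks and fail states have only a self-loop. A shorter word $u$ has the actions $1,\dots,d$, in this order. The outcomes of action $c$ are the word $uc$ and all sinks. Every word is unsafe.

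For each word $w=uc$ counted by $N_d(k,r)$, let $e_w$ be the entry $uc$ of $\mathcal T(u,c)$. Obtain $\Theta_w$ by replacing it with $u$. The policy that follows the letters of $w$ is safe in $\Theta_w$. It has at most $k+b-1$ states and distance at most $r$.

For part 1, use the construction without sinks and with $k=K$. Each read is then an expansion, and Lemma 9 applies.

For part 2, take $k=K-b+1$ and shuffle each outcome list independently and uniformly. We bound the expected number of entries $e_w$ found by the first $q'$ reads on $\Theta_0$, ignoring repeated reads. Each list contains at most one such entry. A read among the first $\lfloor b/2\rfloor$ in its list finds that entry with conditional probability at most $2/b$. At most $2q'/b$ lists receive more reads than that. So the expectation is at most $4q'/b$.

Suppose the algorithm makes at most $q$ expected reads on each task in $\mathcal C$. Lemma 9 holds for every shuffle. Averaging with $q'=6q$ gives $24q/b\ge N_d(k,r)/6$. The condition on $K$ implies $K\le k+k/(2r+2)$, so $N_d(k,r)\ge N_d(K,r)/6$ by Lemma 11(b).

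For part 3, let $\Theta_0$ be a complete $b$-ary tree of depth $K$. Each inner state has one action, whose outcomes are its children. The leaves have self-loops, and the only fail state is unreachable, so the root is safe. For a word $w$ counted by $N_b(K,r)$, redirect the last edge of the path $w$ to the fail state. This path becomes a refutation of size at most $K$ and distance at most $r$, and Lemma 9 applies. ∎

**Summary.** When $K$ and $r$ are given, the expansion bound of Probe and the read bound of Refute are *exactly* optimal among deterministic algorithms. When they are not given, the runtime of pPI is within $O((r+1)^3)$ of the randomised lower bound for safe policies with $K>(2r+3)(b-1)$. For refutations it is within $O((r+1)^2)$. Both factors are constant for fixed $r$.

## 5 Conclusion

The known guarantees for deciding state safety concern a perfect action order or the whole state space. We gave an algorithm that keeps both and also covers the orders in between. For each fixed distance, its runtime is polynomial in the size of a safe policy, a refutation, or the region of a better order, and in the branching factors. Order-bound algorithms can need exponential time already at distance one, and under successor access our dependence on size and distance is essentially optimal.

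Our results are theoretical, and we have not run pPI on benchmarks. Its memory use is bounded by its runtime but may exceed that of iPI. The lower bounds also leave room for algorithms that exploit a symbolic task description.

## A Estimates for $N_d$

**Lemma 11.** *Fix $d\ge2$ and $r\ge0$, and write $N(k)=N_d(k,r)$. For integers $k,k'\ge1$:*

- *(a) if $g=\lceil(k+1)/(2r+2)\rceil$, then $N(k+g)\ge\frac43N(k)$;*
- *(b) if $k\le k'\le k+k/(2r+2)$, then $N(k')\le6N(k)$;*
- *(c) if $r\le k$, then $(r+1)^3N(k)=O(k(dk)^r)$, with an absolute constant.*

*Proof.* The function $W(t)=\sum_{j\le r}\binom tj(d-1)^j$ is non-decreasing, and

$$N(k)+1=\sum_{t=0}^kW(t)=\sum_{j=0}^r\binom{k+1}{j+1}(d-1)^j.\tag{2}$$

(a) The terms with $j<r$ in (2) sum to at most $W(k+1)$. The term with $j=r$ equals $\frac{k+1}{r+1}\binom kr(d-1)^r$, which is at most $2gW(k+1)$. So $N(k)\le3gW(k+1)$. On the other hand, $N(k+g)-N(k)\ge gW(k+1)$.

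(b) If $k<2r+2$, then $k'=k$. Otherwise $k+1-i>k/2$ for all $i\le r$. For $j\le r$ this gives

$$\frac{\binom{k'+1}{j+1}}{\binom{k+1}{j+1}}=\prod_{i=0}^{j}\Big(1+\frac{k'-k}{k+1-i}\Big)\le\Big(1+\frac1{r+1}\Big)^{r+1}\le e .$$

By (2), $N(k')\le e(N(k)+1)\le6N(k)$.

(c) The case $r=0$ is immediate. For $1\le r\le k$, the standard bound $\sum_{j\le r}\binom kj\le(ek/r)^r$ gives $N(k)\le kW(k)\le k(dk)^r(e/r)^r$. The factor $(r+1)^3(e/r)^r$ is bounded. ∎

## B Is the Maximum over Paths Necessary?

The distance limits the departures on *every* direct path. One might hope that it suffices for each state of the policy to be reachable by *some* path with few departures. No polynomial bound is possible under this weaker condition.

**Theorem 12.** *Consider the tasks with $d=2$ and $b=3$ that have a safe policy of size $3t+2$, each of whose states is reachable in the policy graph using only first actions. Handling them requires $\Omega(2^t)$ expected reads on some such task, even with randomisation.*

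*Proof.* For each binary word $y$ of length at most $t$, take states $c_y$ and $z_y$. The initial state is $c_\varepsilon$, where $\varepsilon$ is the empty word.

- For $|y|<t$, the state $z_y$ has two deterministic actions, leading to $z_{y0}$ and $z_{y1}$. For $|y|=t$, its only action leads to a fail state.
- The first action of $c_y$ has the outcome $z_y$, and also $c_{y0}$ and $c_{y1}$ if $|y|<t$. The second action leads to $z_\varepsilon$.

All states of this task $\Theta_0$ are unsafe. For a word $w$ of length $t$, obtain $\Theta_w$ by turning the action of $z_w$ into a self-loop.

In $\Theta_w$, choose the first action in $c_y$ when $y$ is a prefix of $w$. Choose the second action in the $t$ other states $c_y$ reached this way, and follow $w$ in the states $z_y$. This policy is safe and has $3t+2$ states. Each is reachable using only the first actions of the states $c_y$ with $y$ a prefix of $w$. Lemma 9 applies with $N=2^t$. ∎
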